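# Portfolio Optimization under V@R Constraints: the Exact Convexity Threshold for Independent Geometric Brownian Motions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly when Value at Risk is a convex measure of risk on long-only portfolios of independent geometric Brownian motions. For a horizon $T$ and a largest volatility $\sigma_{\max}$, this happens if and only if the risk level satisfies $\alpha\le\Phi(-\sigma_{\max}\sqrt T)$, where $\Phi$ is the standard normal distribution function. The threshold depends neither on the drifts nor on the number of assets. At the usual levels and horizons, the V@R-constrained problem is therefore a convex program, and replacing V@R by CV@R is not needed to obtain convexity. The proof combines a concavity theorem for the quantiles of generalized gamma convolutions with a sharp bound on the mode of a sum of lognormal variables. We also show that independence cannot be dropped, and give a stochastic mirror descent that reaches the global mean–V@R optimum.

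## 1 Introduction

Choosing a portfolio so that a large loss has small probability is one of the founding problems of stochastic programming. It was studied by Kataoka [Kat63], van de Panne and Popp [vdPP63], Prékopa [Pré95] and many others, and in finance it takes the form of a Value at Risk (V@R) constraint. V@R is not convex in general [ADEH99], so it is customary to replace it by the more conservative Conditional Value at Risk (CV@R) [RU00]. Costa, Gadat and Huang [CGH22] solve the resulting problem by stochastic mirror descent (SMD). Chaabouni [Cha23] combines their method with online estimation in a market of independent geometric Brownian motions (GBMs).

We ask whether V@R actually fails to be convex in that market. Three difficulties stand in the way.

First, lognormal variables are neither symmetric nor log-concave, so the classical convexity theorems do not apply, and their sums have no explicit distribution. We use Thorin's theorem [Tho77] that a lognormal variable is a limit of sums of independent gamma variables.

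Second, the curvature of a quantile depends on how the covariance of the assets, given the portfolio value, varies with that value [GLS00]. For gamma variables, we prove that this matrix increases until the portfolio value reaches its mode. Quantiles below the mode are therefore concave in the weights.

Third, the mode moves with the portfolio. We prove that a sum of independent lognormal variables has at least as much mass below its mode as its most volatile term has below its own. These steps lose nothing, and they give a necessary and sufficient condition.

Section 2 fixes the setting and Section 3 reviews earlier work. Section 4 states the results, Section 5 gives examples, and Section 6 lists open questions. The longer proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Portfolio structure

There are $m\ge2$ assets, with drifts $\mu_i\in\mathbb R$ and volatilities $\sigma_i>0$, driven by independent Brownian motions $W^i$. One unit invested in asset $i$ is worth
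$$Y_i=\exp\big((\mu_i-\sigma_i^2/2)T+\sigma_iW^i_T\big)$$
at time $T$, and its return is $Z_i=Y_i-1$. Strategies belong to $\Delta_m=\{u\in\mathbb R_+^m:\sum_iu_i=1\}$. We set
$$\bar\sigma:=\sqrt T\max_i\sigma_i,\qquad \alpha^\star:=\Phi(-\bar\sigma).$$
A riskless asset would only add a linear term to the functions below.

### 2.2 Risk constraint

For $\alpha\in(0,1)$ and $u\in\mathbb R_+^m$, let $q_\alpha(u)$ be the $\alpha$-quantile of $\langle Y,u\rangle$. With the sign convention of [Cha23], $V@R_\alpha(u)=q_\alpha(u)-1$ on $\Delta_m$. Convexity of the risk thus means **concavity of $q_\alpha$**. By homogeneity, concavity on $\Delta_m$ and on $\mathbb R^m_+$ are equivalent. The constrained and penalized problems are
$$\max_{u\in\Delta_m}\big\{\mathbb E\langle Z,u\rangle:\ -V@R_\alpha(u)\le M\big\},\qquad \max_{u\in\Delta_m}J_\lambda(u),\tag{1}$$
where $J_\lambda(u)=\mathbb E\langle Z,u\rangle+\lambda V@R_\alpha(u)$ and $\lambda>0$.

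We use the formulas of Gouriéroux, Laurent and Scaillet [GLS00]. Let $S$ have density $f$ and $\alpha$-quantile $q$, with $f(q)>0$. Suppose that $\mathbb EW^2<\infty$ and that $F(s,\varepsilon)=\mathbb P(S+\varepsilon W\le s)$ is $C^2$ near $(q,0)$, possibly only for $\varepsilon\ge0$. Then the $\alpha$-quantile $q(\varepsilon)$ of $S+\varepsilon W$ satisfies
$$q'(0)=\mathbb E[W\mid S=q],\qquad q''(0)=-\frac1{f(q)}\frac{d}{ds}\Big[f(s)\operatorname{Var}(W\mid S=s)\Big]_{s=q}.\tag{2}$$
Indeed, integration against test functions gives $\partial_\varepsilon F=-f\,\mathbb E[W\mid S=s]$ and $\partial_\varepsilon^2F=\partial_s(f\,\mathbb E[W^2\mid S=s])$ at $\varepsilon=0$. One then differentiates $F(q(\varepsilon),\varepsilon)=\alpha$ twice.

In our market, $\mathbb P(\langle Y,u\rangle\le s)$ is a Gaussian convolution in the variables $\log(u_i/s)$. It is therefore real-analytic for positive $s$ and $u$.

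### 2.3 Generalized Gamma Convolutions (GGC)

A *GGC variable* is a limit in law of finite sums of independent gamma variables. Its Laplace transform has the form [Bon92]
$$\mathbb Ee^{-\lambda X}=\exp\Big(-b\lambda-\int_{\mathbb R}\log(1+\lambda e^{-\xi})\,dU(\xi)\Big),\tag{3}$$
where $b\ge0$ and $U$ is nondecreasing with $U(-\infty)=0$. We call $U$ the *Thorin function*. A gamma variable of shape $a$ and rate $t$ corresponds to a jump of size $a$ at $\log t$. Thorin functions add under independent sums, and the Thorin function of $e^xX$ is $U(\cdot+x)$. Lognormal variables are GGC with $b=0$ [Tho77].

A *GGC vector* is a limit in law of finite sums $\sum_jc_j\Gamma_j$, with $c_j\in\mathbb R_+^m\setminus\{0\}$ and independent gamma variables $\Gamma_j$. Every vector with independent GGC coordinates is a GGC vector.

GGC variables are self-decomposable, hence unimodal [Yam78]: their distribution function is convex to the left of some point, called a mode, and concave to its right. In particular, their quantiles are unique and converge under convergence in law. If $s_*$ is the smallest mode of $X$, we define the **modal level**
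$$\ell(X):=\mathbb P(X<s_*).$$
Suppose that GGC variables $X_n$ converge in law to $X$. Convexity and concavity pass to the limit, so the modes of the $X_n$ are bounded and their limit points are modes of $X$. Hence
$$\liminf_n\ell(X_n)\ge\ell(X).\tag{4}$$
If $X$ has a density and a unique mode, then $\ell(X_n)\to\ell(X)$. A density that is analytic on $(0,\infty)$ cannot have an interval of modes.

## 3 Previous Work

For Gaussian returns, $q_\alpha$ is concave when $\alpha\le1/2$ [Kat63, vdPP63]. This extends to elliptical laws [Hen07] and to symmetric log-concave laws [LLS05]. The literature on eventual convexity [HS08, vAM19] treats nonlinear and joint constraints at sufficiently small risk levels, under separability or ellipticity assumptions.

Bock, Diaconis, Huffer and Perlman [BDHP87] prove Schur-convexity results for the distribution function of weighted sums of i.i.d. gamma variables. Their arguments already connect perturbations of the weights with the position of a mode. Concavity in all directions requires a matrix inequality, which is our Proposition 6.

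The closest work is by Gach and Hochgerner [GH26]. They study the asymptotic shape of $u\mapsto q_\alpha(u)$ for lognormal risk factors, and obtain concavity in the left tail and convexity in the right tail. For independent assets, we identify the entire set of levels at which concavity holds. To our knowledge, neither this set nor a sufficient level independent of $m$ was known.

## 4 Our Results

### 4.1 The convexity threshold

**Theorem 1.** *In the market of Section 2.1, $V@R_\alpha$ is concave on $\Delta_m$ if and only if*
$$\alpha\le\Phi\big(-\sqrt T\max_i\sigma_i\big).$$
*In that case both problems in (1) are convex programs.*

The theorem follows from two results of separate interest. The first also covers independent gamma, inverse Gaussian and Pareto assets, as well as nonnegative linear factor models built from them.

**Theorem 2.** *Let $Y$ be any GGC vector and let $\alpha\in(0,1)$. Then $q_\alpha$ is concave on every convex set $\mathcal U\subset(0,\infty)^m$ on which $\ell(\langle Y,u\rangle)\ge\alpha$.*

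**Theorem 3.** *Let $S$ be a finite sum of independent lognormal variables whose logarithms have standard deviations in $(0,\bar\sigma]$. Then $\ell(S)\ge\Phi(-\bar\sigma)$.*

Theorem 3 is an equality for $S=e^{\bar\sigma G}$ with $G\sim\mathcal N(0,1)$, whose mode is $e^{-\bar\sigma^2}$. Theorem 2 is proved in Appendix A.1, and Theorem 3 in Appendices A.2 to A.4.

*Proof of Theorem 1.* Let $\alpha\le\alpha^\star$. The vector $Y$ is GGC, so Theorems 2 and 3 show that $q_\alpha$ is concave on $(0,\infty)^m$. Continuity extends this to $\Delta_m$.

Now let $\alpha>\alpha^\star$, and let asset 1 be the most volatile. The $\alpha$-quantile $q$ of $Y_1$ exceeds its mode, so its density satisfies $f_1'(q)<0$. The distribution function $F_1$ of $Y_1$ has bounded derivatives, so $\mathbb EF_1(s-\varepsilon Y_2)$ is smooth. Formula (2) gives
$$\frac{d^2}{d\varepsilon^2}q_\alpha(e_1+\varepsilon e_2)\Big|_{\varepsilon=0}=-\frac{f_1'(q)}{f_1(q)}\operatorname{Var}(Y_2)>0 .$$
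Hence $q_\alpha$ is not concave. □

### 4.2 Correlated assets

No restriction on the level and the volatilities alone can replace independence.

**Theorem 4.** *For all $\alpha\in(0,1)$ and $\varepsilon>0$, there is a market of three GBMs with positive correlations, a nonsingular covariance matrix and $\bar\sigma<\varepsilon$, in which $V@R_\alpha$ is not concave.*

The proof is in Appendix A.5.

### 4.3 Stochastic Mirror Descent for V@R

Theorem 1 allows the entropic descent of [CGH22, Cha23] to be applied to V@R itself. The stochastic gradient is the scenario that realizes the empirical quantile.

**Algorithm 1.** *Data:* batch size $n$, number of iterations $K$, step size $\eta$.

Start from $u^1=(1/m,\dots,1/m)$. For $k=1,\dots,K$:

1. Simulate $n$ independent copies of $Y$.
2. Let $\tilde Y^k$ be the copy with the $\lceil\alpha n\rceil$-th smallest value of $\langle Y,u^k\rangle$.
3. Set $g^k=\mathbb EY+\lambda\tilde Y^k$, and define $u^{k+1}\in\Delta_m$ by $u_i^{k+1}\propto u_i^ke^{\eta g_i^k}$.

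*Result:* $\bar u=K^{-1}\sum_{k=1}^Ku^k$.

**Theorem 5.** *Let $\alpha<\alpha^\star$. Put $R=\max_ie^{\mu_iT}$ and*
$$B=(1+\lambda)R\exp\big(\bar\sigma^2/2+\bar\sigma\sqrt{2\log(nm)}\big).$$
*With $\eta=B^{-1}\sqrt{2\log m/K}$, Algorithm 1 satisfies*
$$\max_{\Delta_m}J_\lambda-\mathbb EJ_\lambda(\bar u)\le B\sqrt{\frac{2\log m}{K}}+\frac{c\lambda R}{\sqrt n},$$
*where $c$ depends only on $\alpha$ and $\bar\sigma$.*

For fixed $\alpha,\bar\sigma,\lambda,R$, the global optimum is thus reached within $\varepsilon$ in expectation using $\varepsilon^{-4}(m/\varepsilon)^{o(1)}$ scenarios. The proof is in Appendix A.6.

## 5 Examples

By Theorem 1, convexity holds exactly for horizons $T\le(\Phi^{-1}(\alpha)/\max_i\sigma_i)^2$ when $\alpha<1/2$. The table gives this horizon in years, rounded down.

| Largest annual volatility | $\alpha=5\%$ | $\alpha=2.5\%$ | $\alpha=1\%$ |
|---|---|---|---|
| 20% | 67 | 96 | 135 |
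| 50% | 10.8 | 15.3 | 21.6 |
| 100% | 2.7 | 3.8 | 5.4 |

The market simulated in [Cha23] has $\bar\sigma^2=0.03$, so $\alpha^\star\approx0.43$. The level $\alpha=0.05$ used there lies well inside the convex range.

For identically distributed assets and $\alpha\le\alpha^\star$, the function $q_\alpha$ is symmetric and concave. The equally weighted portfolio then has the smallest risk, whatever the number of assets.

## 6 Conclusion & Future Work

For independent GBMs, V@R is convex on long-only portfolios precisely when the $\alpha$-quantile of each single asset lies at or below its mode. In this range it can be optimized globally without passing through CV@R.

Theorem 4 rules out the same statement for arbitrary correlations. We do not know whether it holds with a common multiplicative market factor. It would also be useful to combine Algorithm 1 with the online estimators of [Cha23], and to find the best possible dependence on $\varepsilon$ in Theorem 5.

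## A Omitted proofs

### A.1 Concavity below the mode

Let $X_1,\dots,X_n$, $n\ge2$, be independent gamma variables with shapes $a_i$ and rates $t_i$. Put $A=\sum_ia_i$ and $S=\sum_iX_i$. If $D$ is a Dirichlet vector with parameters $(a_i)$, the density of $S$ is
$$f(s)=\text{const}\cdot s^{A-1}\,\mathbb Ee^{-s\langle t,D\rangle}.\tag{5}$$
Given $S=s$, the vector $X$ has the law of $sD$ reweighted by $e^{-s\langle t,D\rangle}$. Write $\mathbb E_s$ for this conditional expectation, and set
$$\zeta(s)=\mathbb E_sX,\qquad C(s)=\operatorname{Cov}(X\mid S=s),\qquad \rho=f'/f,\qquad \beta=-\rho',\qquad \tau_i=t_i+\rho .$$

**Proposition 6.** *Let $A>1$ and let $s_*$ be the first zero of $\rho$. On $(0,s_*]$ we have $\beta>0$, and $C'$ is positive semidefinite. In particular, $s_*$ is the mode of $S$.*

*Proof.* The zero $s_*$ exists because $\rho(0+)=+\infty$ and $f$ is integrable. On $(0,s_*]$ every $\tau_i$ is positive.

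For a polynomial $h$ and a test function $\psi$, integration by parts in $X_i$ gives
$$\mathbb E\big[(X_i\partial_ih+(a_i-t_iX_i)h)\psi(S)+X_ih\,\psi'(S)\big]=0.$$
Hence $(\mathbb E_s[X_ih])'=\mathbb E_s[X_i\partial_ih]+a_i\mathbb E_sh-\tau_i\mathbb E_s[X_ih]$. Taking $h=1$ and $h=X_j$, we obtain
$$\zeta_i'=a_i-\tau_i\zeta_i,\qquad C_{ij}'=\delta_{ij}\zeta_i-\tau_iC_{ij}-\zeta_i\zeta_j'.\tag{6}$$
In terms of the symmetric matrix $P=\operatorname{diag}(\zeta_i/\tau_i)-C$, the second identity reads
$$C'=\operatorname{diag}(\tau)\,P-\zeta\,\zeta'^{\top}.\tag{7}$$
Since $\sum_iX_i=s$ under the conditioning, we also have $\mathbf 1^\top\zeta=s$, $\mathbf 1^\top\zeta'=1$ and $C'\mathbf 1=0$.

Put $p=a/A$ and $C_0=\operatorname{Cov}(D)=(\operatorname{diag}(p)-pp^\top)/(A+1)$. As $s\to0$,
$$\zeta'\to p,\qquad C'/s\to2C_0,\qquad P/s^2\to\frac{\operatorname{diag}(p)}{A-1}-C_0\succ0.\tag{8}$$

*Step 1: $\zeta_i'>0$ and $\beta>0$ on $(0,s_*]$.* By (6), $\zeta_i''=\beta\zeta_i-\tau_i\zeta_i'$. Summing gives $s\beta=\sum_i\tau_i\zeta_i'$, so $\beta>0$ wherever all the $\zeta_i'$ are nonnegative. They are positive near $0$. At a first point where some $\zeta_i'$ vanished, we would have $\zeta_i''=\beta\zeta_i>0$, which is impossible.

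*Step 2: $P\succ0$ on $(0,s_*]$.* Otherwise, by (8), there is a first point $s_0$ at which $Pw=0$ for some $w\ne0$. The derivative of $w^\top Pw$ at $s_0$ is then nonpositive. At $s_0$, (7) gives $C'w=-\zeta\langle\zeta',w\rangle$. Multiplying by $\mathbf 1^\top$ shows that $\langle\zeta',w\rangle=0$, so $C'w=0$. Consequently
$$w^\top P'w=\sum_iw_i^2\Big(\frac{\zeta_i'}{\tau_i}+\frac{\beta\zeta_i}{\tau_i^2}\Big)>0,$$
a contradiction.

*Step 3: the sign of $C'$.* Suppose that $C'w=0$, and put $\tilde w=w-\langle\zeta',w\rangle\mathbf 1$. Then $C'\tilde w=0$ and $\langle\zeta',\tilde w\rangle=0$. By (7), $P\tilde w=0$, so $\tilde w=0$. Thus the symmetric matrix $C'$ is nonsingular on $\mathbf 1^\perp$ throughout $(0,s_*]$. It is positive definite there for small $s$ by (8), and remains so by continuity.

Finally, $s_*$ is a strict local maximum of the unimodal density $f$, so it is the mode. □

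*Proof of Theorem 2.* Suppose first that $Y=\sum_{j=1}^nc_j\Gamma_j$. If $n=1$, then $q_\alpha$ is linear. Otherwise, fix $u\in\mathcal U$ and a direction $v$, and put $X_j=\langle c_j,u\rangle\Gamma_j$ and $w_j=\langle c_j,v\rangle/\langle c_j,u\rangle$. Then $\langle Y,u+\varepsilon v\rangle=S+\varepsilon\langle w,X\rangle$, whose distribution function is smooth by (5).

We have $A>1$, since otherwise $f$ is decreasing and $\ell(S)=0$. The hypothesis says that $q_\alpha(u)\le s_*$. By (2) and Proposition 6,
$$v^\top\nabla^2q_\alpha(u)\,v=-\big(\rho\,w^\top Cw+w^\top C'w\big)\big|_{s=q_\alpha(u)}\le0 .$$

In general, let $Y^{(k)}$ be finite sums converging in law to $Y$. Fix a closed segment in $\mathcal U$ and $\alpha'\in(0,\alpha)$. By (4) and compactness, $\ell(\langle Y^{(k)},u\rangle)\ge\alpha'$ on the whole segment once $k$ is large. The $\alpha'$-quantile of $\langle Y^{(k)},u\rangle$ is then concave on the segment. Let $k\to\infty$, and then $\alpha'\uparrow\alpha$. □

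### A.2 Spreading the rates lowers the modal level

We keep the notation of A.1 and assume $A\ge4$. Then $f$, extended by zero, is $C^2$ on $\mathbb R$. The next lemma uses the factorization with which Simon [Sim15] and Kwaśnicki [Kwa20] prove that densities are bell-shaped.

**Lemma 7.** *For $b\ge0$, there are no points $x_1<x_2<x_3$ at which $f''+bf$ has the strict signs $-,+,-$.*

*Proof.* Let $V(t)=\sum_{t_i\le t}a_i$. Then
$$\mathbb Ee^{-\lambda S}=\exp\Big(-\int_0^\infty\Big(\frac1t-\frac1{t+\lambda}\Big)V(t)\,dt\Big).$$
Split $V$ into its integer and fractional parts. The integer part corresponds to a sum of $N=\lfloor A\rfloor$ independent exponential variables, with rates $r_1,\dots,r_N$, say. The fractional part takes values in $[0,1]$ and vanishes near $0$. By Steutel's theorem, such a function corresponds to a mixture of exponential laws, possibly with an atom at $0$ (see [Bon92] or [Kwa20, Proposition 5.1]).

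The density of the first factor has two bounded continuous derivatives. Approximating the mixture in law by finite mixtures therefore makes $f''+bf$ converge pointwise. So we may assume that the mixture has a density $g$ which is a finite positive combination of decreasing exponentials.

Then $f(x)\sim cx^N$ at $0$, with $c>0$. The function $h=f''+bf$ is analytic on $[0,\infty)$, has a zero of order $N-2$ at $0$, and is positive just after $0$. Moreover,
$$\prod_{j=1}^N\Big(\frac d{dx}+r_j\Big)h=\Big(\prod_jr_j\Big)(g''+bg)>0 .$$
By Rolle's theorem, each factor removes at most one zero, counted with multiplicity. So $h$ has at most $N$ zeros in $[0,\infty)$, and at most two in $(0,\infty)$. The stated signs would require three. □

**Proposition 8.** *Let $t_1\le\dots\le t_n$ and $d_1\le\dots\le d_n$. Let $S_\theta$ be the sum of independent gamma variables with shapes $a_i$ and rates $t_ie^{\theta d_i}$, where $A\ge4$. Then $\ell(S_\theta)$ is nonincreasing in $\theta\ge0$.*

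*Proof.* The rates stay ordered, so it suffices to bound the derivative at $\theta=0$. Let $s$ be the mode and $\beta=-f''(s)/f(s)$, which is positive by Proposition 6. The implicit function theorem shows that the mode is smooth in $\theta$.

Put $g_i=f\zeta_i$. By (6), $g_i(y)=a_i\int_0^ye^{-t_i(y-x)}f(x)\,dx$. Since $S_\theta=\sum_ie^{-\theta d_i}X_i$, the $\theta$-derivative of its distribution function is $\sum_id_ig_i$. Differentiating $f'(s)=0$ gives $ds/d\theta=\sum_id_ig_i''(s)/(\beta f(s))$. With $h=f''+\beta f$, we get
$$\beta\,\frac{d\ell}{d\theta}=\sum_id_iH_i,\qquad H_i:=g_i''(s)+\beta g_i(s)=a_i\int_0^se^{-t_i(s-x)}h(x)\,dx .$$
Because $\sum_ig_i(y)=yf(y)$, we have $\sum_iH_i=2f'(s)+sh(s)=0$.

There are no points $x_1<x_2<s$ with $h(x_1)<0<h(x_2)$. Otherwise, for $b$ slightly below $\beta$, the function $f''+bf$ would have signs $-,+,-$ at $x_1,x_2,s$. Hence there is $x_0\in[0,s]$ such that $h\ge0$ on $(0,x_0)$ and $h\le0$ on $(x_0,s)$.

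It follows that $t\mapsto\int_0^se^{t(x-x_0)}h(x)\,dx$ is nonincreasing. Its value at $t_i$ has the sign of $H_i$. So, for some $k\geq1$, we have $H_i\ge0$ for $i\le k$ and $H_i\le0$ for $i>k$. Therefore $\sum_id_iH_i=\sum_i(d_i-d_k)H_i\le0$. □

### A.3 The Thorin function of a lognormal variable

Let $U_v$ be the Thorin function of $e^{\sqrt vG}$, where $G\sim\mathcal N(0,1)$ and $v>0$.

**Proposition 9.** *The function $U_v$ is a smooth bijection from $\mathbb R$ onto $(0,\infty)$ with $U_v'>0$. The profile $I_v=U_v'\circ U_v^{-1}$ is concave, and $I_v(a)$ is nonincreasing in $v$ for every $a>0$.*

We need two lemmas. Let $\varphi_t$ be the $\mathcal N(0,t)$ density. For a standard Brownian motion $B$, define
$$T_tg(y)=\mathbb E\Big[g(y+B_t)\exp\Big(-\frac12\int_0^te^{2(y+B_r)}dr\Big)\Big].$$
Let $\mathcal C$ be the class of functions $e^{-V}$ on $\mathbb R$ such that $V$ is $C^1$ and $V'$ is nondecreasing and convex. Call a pair $(g,h)$ *ordered* if $g,h\in\mathcal C$ and $\log(h/g)$ is convex and nonincreasing.

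The first lemma follows the scheme of Brascamp and Lieb [BL76] for propagating log-concavity. The third-cumulant inequality in its proof is of GHS type [EMN76].

**Lemma 10.** *Ordered pairs are preserved under pointwise limits that are positive and finite. They are also preserved when both functions are multiplied by the same element of $\mathcal C$, convolved with $\varphi_t$, or transformed by $T_t$.*

*Proof.* The claim on multiplication is immediate. For limits, if $V_n\to V$ pointwise, the convex functions $V_n'$ are locally uniformly bounded. A subsequence converges locally uniformly, so $V'$ exists and is convex and nondecreasing. The conditions on $\log(h/g)$ also pass to the limit.

For convolution, fix $\xi$ and put $D=\log(h/g)$. For $\lambda\in[0,1]$, consider the probability density
$$e^{-Q(y)}\propto g(y)^{1-\lambda}h(y)^\lambda\varphi_t(\xi-y),$$
with cumulants $\kappa_j(\lambda)$. Note that $Q'$ is convex. Under this density, the polynomial
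$$\chi(y)=(y-\kappa_1)^2-\frac{\kappa_3}{\kappa_2}(y-\kappa_1)-\kappa_2$$
is orthogonal to affine functions, and it has two real roots. For every convex $k$ with $\chi k$ integrable, we have $\mathbb E[\chi k]\ge0$. Indeed, $k$ minus its affine interpolant at the two roots has the sign of $\chi$.

Taking $k=Q'$ and integrating by parts gives $0\le\mathbb E[\chi Q']=\mathbb E\chi'=-\kappa_3/\kappa_2$. So $\kappa_3\le0$. For $0<\lambda<1$ it follows that
$$\frac{d\kappa_1}{d\lambda}=\operatorname{Cov}(y,D)\le0,\qquad \frac{d\kappa_2}{d\lambda}=\mathbb E[\chi D]+\frac{\kappa_3}{\kappa_2}\operatorname{Cov}(y,D)\ge0 .$$
The first three derivatives of $-\log(\varphi_t*g)$ at $\xi$ are
$$\frac{\xi-\kappa_1(0)}t,\qquad \frac1t-\frac{\kappa_2(0)}{t^2},\qquad-\frac{\kappa_3(0)}{t^3}.$$
The same formulas hold for $h$ with $\lambda=1$. The second derivatives are nonnegative because convolution preserves log-concavity. Together with the inequalities above, this shows that $(\varphi_t*g,\varphi_t*h)$ is ordered.

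Finally, replace the time integral in $T_t$ by a Riemann sum with $n$ steps. The resulting operator alternates multiplication by $\exp(-\frac t{2n}e^{2y})\in\mathcal C$ and convolution with $\varphi_{t/n}$. Elements of $\mathcal C$ grow at most exponentially, so dominated convergence gives the claim for $T_t$. □

Let $K_{i\nu}(r)=\frac12\int_{\mathbb R}e^{-r\cosh x+i\nu x}dx$ be the Macdonald function. For $\nu>0$, $K_{i\nu}(e^y)$ is a bounded eigenfunction of $T_t$ with eigenvalue $e^{-t\nu^2/2}$. The kernel of $T_t$ has the Kontorovich–Lebedev expansion (see [MY05, Sections 4 and 5])
$$p_t(x,y)=\frac2{\pi^2}\int_0^\infty\nu\sinh(\pi\nu)K_{i\nu}(e^x)K_{i\nu}(e^y)e^{-t\nu^2/2}\,d\nu .$$
In logarithmic coordinates, the Hartman–Watson function is
$$\theta_t(y)=\frac1{\pi^2}\int_0^\infty\nu\sinh(\pi\nu)K_{i\nu}(e^y)e^{-t\nu^2/2}\,d\nu .$$

**Lemma 11.** *For all $t,r>0$, the pair $(\theta_t,\theta_{t+r})$ is ordered.*

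*Proof.* We have $|K_{i\nu}|\le K_0$, and $K_{i\nu}/K_0\to1$ at infinity. So, for fixed $y$, the ratio $p_t(x,y)/(2K_0(e^x))$ is bounded and tends to $\theta_t(y)$ as $x\to+\infty$. In particular $\theta_t\ge0$. Similarly, $\theta_t(y)/K_0(e^y)$ has a positive limit at $+\infty$, so $\theta_t\not\equiv0$. The eigenfunction property gives $T_t\theta_r=\theta_{t+r}$, and hence $\theta_t>0$ everywhere.

Let $g=1$ or $g=\theta_r$. As $\lambda\to\infty$, the probability measure proportional to $K_0(e^x)e^{\lambda x}g(x)\,dx$ escapes to $+\infty$. Therefore
$$\frac{T_t(e^{\lambda\cdot}g)(y)}{\int2K_0(e^x)e^{\lambda x}g(x)\,dx}\longrightarrow\theta_t(y).\tag{9}$$
With $g=1$, Lemma 10 shows that $\theta_t\in\mathcal C$ for every $t$. The pair $(e^{\lambda\cdot}\theta_r,\theta_r)$ is then ordered for $\lambda>0$. Apply $T_t$ to it, normalize the first function as in (9), and let $\lambda\to\infty$. □

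*Proof of Proposition 9.* The function
$$L(z)=\int_{\mathbb R}\exp(-e^y)\,\varphi_v(z-y)\,dy$$
is entire. For real $z$ it equals the Laplace transform of $e^{\sqrt vG}$ at $e^z$. Put $\Lambda(\xi)=L(\xi+i\pi)$ and $t=v/2$, and define
$$w_r(\xi)=(\varphi_t*\theta_{t+r})(\xi+\log2),\qquad r\ge0 .$$
By Lemmas 10 and 11, every pair $(w_0,w_r)$ is ordered.

*Step 1: two identities.* As in Bondesson's method [Bon92], we write a product of two Laplace transforms as a double integral in the variables $y_1=y+x$ and $y_2=y-x$. For real $\delta$,
$$\begin{aligned}L(\xi+i\pi+\delta)\,L(\xi-i\pi-\delta)&=\int\varphi_t(\xi-y)\int e^{-2e^y\cosh x}\varphi_t(\delta+i\pi-x)\,dx\,dy\\&=\int\varphi_t(\xi-y)\,\frac1\pi\int_{\mathbb R}e^{-t\nu^2/2+\pi\nu-i\nu\delta}K_{i\nu}(2e^y)\,d\nu\,dy .\end{aligned}$$
The second line uses the Fourier representation of $\varphi_t$. These integrals converge absolutely, since $|K_{i\nu}(2e^y)|\le K_0(2e^y)=O(1+|y|)$.

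Let $\vartheta(r)=\sum_{k\in\mathbb Z}e^{-k^2r/2}$. The partial fraction expansion of $\coth$ gives
$$\int_0^\infty e^{-r\nu^2/2}\vartheta(r)\,dr=\frac{2\pi\coth(\pi\nu)}{\nu}.$$
Taking the value and the $\delta$-derivative of the product at $\delta=0$, we obtain
$$|\Lambda|^2=\int_0^\infty\vartheta(r)\,w_r\,dr,\qquad\operatorname{Im}(\Lambda'\bar\Lambda)=-\pi w_0 .\tag{10}$$
In particular, $\Lambda$ never vanishes.

*Step 2: concavity.* Formula (3) with $\lambda=e^z$ extends analytically to $|\operatorname{Im}z|<\pi$. So $L$ has no zero in the strip $0\le\operatorname{Im}z\le\pi$, and its logarithm there is smooth in $(z,v)$. Letting $\operatorname{Im}z\uparrow\pi$ in (3) gives $\operatorname{Im}\log\Lambda=-\pi U_v$ at the continuity points of $U_v$. By monotonicity this holds everywhere. Thus $U_v(\xi)$ is jointly smooth, and (10) yields
$$U_v'=\frac{w_0}{|\Lambda|^2},\qquad\frac1{U_v'}=\int_0^\infty\vartheta(r)\,\frac{w_r}{w_0}\,dr .$$
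Each ratio $w_r/w_0$ is log-convex and nonincreasing, and both properties are preserved by positive mixtures. Hence $U_v'$ is positive, nondecreasing and log-concave. This shows that $U_v$ is a bijection onto $(0,\infty)$, and that $I_v'=(\log U_v')'\circ U_v^{-1}$ is nonincreasing.

*Step 3: monotonicity in $v$.* We have $\partial_v\Lambda=\frac12\Lambda''$ and $\operatorname{Im}(\Lambda''\bar\Lambda)=(\operatorname{Im}(\Lambda'\bar\Lambda))'$. So (10) gives
$$\partial_vU_v=\tfrac12(\log w_0)'\,U_v' .$$
The inverse $\xi_v=U_v^{-1}$ therefore satisfies $\partial_v\xi_v=-\frac12(\log w_0)'(\xi_v)$. Differentiating in $a$, and using the log-concavity of $w_0$,
$$\partial_v\xi_v'=-\tfrac12(\log w_0)''(\xi_v)\,\xi_v'\ge0 .$$
Since $I_v=1/\xi_v'$, the proof is complete. □

### A.4 The modal level of a lognormal sum

*Proof of Theorem 3.* Write $S=\sum_ie^{x_i+\sqrt{v_i}G_i}$, with $v_i\le v:=\bar\sigma^2$. Its Thorin function is $U=\sum_iU^i$, where $U^i=U_{v_i}(\cdot+x_i)$. The profile $I_v$ is positive and concave on $(0,\infty)$, hence subadditive. By Proposition 9,
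$$U'=\sum_iI_{v_i}(U^i)\ge\sum_iI_v(U^i)\ge I_v(U).$$
Let $\xi_S=U^{-1}$ and $\xi_v=U_v^{-1}$. The inequality says that $\xi_S'\le\xi_v'$, so $\xi_v-\xi_S$ is nondecreasing on $(0,\infty)$.

For $n\ge4$, let $S_n$ be a sum of $n^2$ independent gamma variables of shape $1/n$ and rates $e^{\xi_S(j/n)}$, $1\le j\le n^2$. Define $\tilde S_n$ in the same way from $\xi_v$. Proposition 8, with $d_j=(\xi_v-\xi_S)(j/n)$, gives $\ell(S_n)\ge\ell(\tilde S_n)$.

The Laplace exponent of $S_n$ is a right-endpoint Riemann sum of the decreasing integrable function $a\mapsto\log(1+\lambda e^{-\xi_S(a)})$. By dominated convergence and (3), $S_n\to S$ in law. Likewise $\tilde S_n\to e^{\bar\sigma G}$. Both limits have analytic densities on $(0,\infty)$, so the modal levels converge. Hence $\ell(S)\ge\ell(e^{\bar\sigma G})=\Phi(-\bar\sigma)$. □

### A.5 Failure under correlation

*Proof of Theorem 4.* Let $G,G'$ be independent standard normal variables, and let $\delta>0$ be small. Put
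$$Y_1=e^{\delta G},\qquad N=e^{\delta G'},\qquad Y_2=Y_1N,\qquad Y_3=Y_1^2N.$$
The logarithms of $Y_1,Y_2,Y_3$ are positively correlated. Let $y(s,u,N)$ be the positive root of $u_1y+(u_2y+u_3y^2)N=s$. Then $\mathbb P(\langle Y,u\rangle\le s)=\mathbb EF_1(y(s,u,N))$.

For $u\in\mathbb R_+^3$ near $e_1$, the root is at most $s/u_1$ and the quadratic has slope at least $u_1$. So the derivatives of $y$ in $(s,u)$ are locally bounded by polynomials in $N$. Thus the distribution function, and with it $q_\alpha$, is $C^2$ up to the boundary near $e_1$. Formula (2) gives the Hessian at $e_1$ in all nonnegative directions. Both sides are quadratic forms, so it does so in every direction.

Let $q=q_\alpha(e_1)$ and $W=Y_3-cY_2$. Then
$$f_1(s)\operatorname{Var}(W\mid Y_1=s)=\operatorname{Var}(N)\,f_1(s)\,s^2(s-c)^2 .$$
Its logarithmic derivative at $q$ is $f_1'(q)/f_1(q)+2/q-2/(c-q)$, which is negative when $c$ is slightly larger than $q$. The Hessian is therefore positive in this direction at $e_1$, and at nearby interior points. So $q_\alpha$ is not concave.

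Failure of concavity is a strict inequality between three quantiles. It persists when a small multiple of the identity is added to the covariance matrix of $\log Y$. □

### A.6 Rate of convergence of Algorithm 1

*Proof of Theorem 5.* Let $v$ maximize $J_\lambda$. The standard inequality for entropic mirror descent [BT03] holds for any sequence of vectors $g^k$:
$$\sum_{k=1}^K\langle g^k,v-u^k\rangle\le\frac{\log m}\eta+\frac\eta2\sum_{k=1}^K\|g^k\|_\infty^2 .\tag{11}$$
For $p\ge2$, the largest of the $nm$ simulated coordinates has $L^2$ norm at most $(nm)^{1/p}Re^{(p-1)\bar\sigma^2/2}$. Taking $p=2+\sqrt{2\log(nm)}/\bar\sigma$ gives $\mathbb E\|g^k\|_\infty^2\le B^2$.

Now condition on $u^k=u$, and write $\langle\tilde Y^k,u\rangle=q_\Pi(u)$. The variable $\Pi$ is the $\lceil\alpha n\rceil$-th smallest of $n$ independent uniform variables. Given $\Pi=p$, the vector $\tilde Y^k$ has the law of $Y$ given $\langle Y,u\rangle=q_p(u)$. By (2), its mean is $\nabla q_p(u)$.

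For $p\le\alpha^\star$, Theorem 1 and homogeneity give $\langle\nabla q_p(u),v\rangle\ge q_p(v)$. For other $p$, this scalar product is nonnegative. Hence
$$\mathbb E\langle\tilde Y^k,v-u\rangle\ge\mathbb E\big[q_\Pi(v)\mathbf 1_{\{\Pi\le\alpha^\star\}}\big]-\mathbb Eq_\Pi(u).$$

For $w\in\Delta_m$, $\log\langle Y,w\rangle$ is a $\bar\sigma$-Lipschitz function of a standard Gaussian vector. Gaussian isoperimetry gives
$$|\log q_\Pi(w)-\log q_\alpha(w)|\le\delta:=\bar\sigma\,|\Phi^{-1}(\Pi)-\Phi^{-1}(\alpha)| .$$
Markov's inequality gives $q_\alpha(w)\le R/(1-\alpha)\le2R$. Therefore
$$\mathbb E\langle\tilde Y^k,v-u\rangle\ge q_\alpha(v)-q_\alpha(u)-2R\big(\mathbb E[e^\delta-e^{-\delta}]+\mathbb P(\Pi>\alpha^\star)\big).$$

By Hoeffding's inequality, $\mathbb P(|\Pi-\alpha|>x)\le2e^{-2nx^2}$. So $\mathbb P(\Pi>\alpha^\star)$ is exponentially small. On the event $|\Pi-\alpha|\le\alpha/2$, we have $e^\delta-e^{-\delta}=O(|\Pi-\alpha|)$, whose mean is $O(n^{-1/2})$. Bounding an order statistic by a sum over the sample gives $\mathbb Ee^{2\delta}=O(n)$. By Cauchy–Schwarz, the complementary event then contributes an exponentially small amount. We conclude that
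$$\mathbb E\langle g^k,v-u^k\rangle\ge J_\lambda(v)-\mathbb EJ_\lambda(u^k)-\frac{c\lambda R}{\sqrt n}.$$
Take expectations in (11) and divide by $K$. Since $J_\lambda$ is concave, $J_\lambda(\bar u)\ge K^{-1}\sum_kJ_\lambda(u^k)$, and the bound follows. □
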